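\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{A short proof that perfect Hermitian rank-metric codes are trivial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is known that there are no non-trivial perfect Hermitian rank-metric codes. We give a short proof that uses only row and column operations. We fix all entries outside the last row and column, and count how the balls around the codewords meet the resulting set of matrices. A single congruence shows that the balls cannot cover it. The proof applies to linear and non-linear codes over every field $\mathbb{F}_{q^2}$, and it needs neither the Singleton-like bound nor the size of a ball.
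\end{abstract}

\section{Introduction}\label{sec:intro}

A rank-metric code is a set of matrices over a finite field, in which the distance between two matrices is the rank of their difference. The theory goes back to Delsarte \cite{delsarte}, Gabidulin \cite{gabidulin} and Roth \cite{roth}, and is applied in network coding \cite{silva}. Codes of alternating matrices were studied by Delsarte and Goethals \cite{dg}, and codes of Hermitian matrices by Schmidt \cite{schmidt}.

A code of minimum distance $d$ is perfect when the balls of radius $\lfloor\frac{d-1}{2}\rfloor$ around its codewords fill the ambient space. Chihara \cite{chihara} obtained non-existence theorems for perfect codes in the classical association schemes, including the matrix schemes, from the zeros of Askey--Wilson polynomials. For unrestricted matrices, other proofs were given by Martin and Zhu \cite{mz} and by Loidreau \cite{loidreau}. The alternating case is considered in \cite{aar}. In the symmetric case, Mushrraf and Zullo \cite{sym} showed that non-trivial perfect codes do exist. This paper concerns the Hermitian case.

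\begin{definition}
Let $q$ be a prime power. For a matrix $X$ over $\mathbb{F}_{q^2}$, let $X^*$ be obtained by transposing $X$ and raising every entry to the power $q$. The space of Hermitian matrices of order $n$ is
\[\mathrm{H}_n(q^2)=\{X\in\mathbb{F}_{q^2}^{n\times n}\colon X^*=X\}.\]
A \textbf{Hermitian rank-metric code} is a subset $\mathscr{C}\subseteq\mathrm{H}_n(q^2)$ with at least two elements. Its minimum distance is
\[d(\mathscr{C})=\min\{\rk(X-Y)\colon X,Y\in\mathscr{C},\ X\neq Y\}.\]
\end{definition}

Mushrraf \cite[Theorem 3.5]{mushrraf}, working with $\mathbb{F}_q$-linear codes, proved that the only perfect code is the trivial one, $\mathrm{H}_n(q^2)$ itself. That proof bounds the size of the code by Schmidt's Singleton-like bound \cite[Theorem 1]{schmidt}, which is derived from the eigenvalues of the Hermitian association scheme. It bounds the size of a ball by the enumeration of Carlitz and Hodges \cite{ch} and an estimate for Gaussian binomial coefficients. These bounds leave the radii $1$ and $2$, which are excluded by separate computations.

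We prove the same theorem without any of these ingredients and without assuming linearity. Our contribution is the proof, and we claim no novelty for the statement. For a code of packing radius $t\geq1$, we exhibit a set of $q^{2n-1}$ matrices which one ball meets in $q^{2t-1}$ elements and every other ball meets in $0$ or $q^{2t}$ elements. Reduction modulo $q^{2t}$ shows that this set is not covered.

The only tool is the standard description of how the rank changes when a row and a column are added. It is commonly used to enumerate matrices by rank, see \cite{macwilliams} and \cite[Section 2.3]{lewis}, and we include its proof. Two other earlier ideas are related to our argument. Martin and Zhu \cite{mz} test a perfect code against a set of small diameter, by means of Delsarte's anticode inequality. Congruences for the size of a whole ball are used in \cite[Lemma 3.4]{sym} and \cite[Section 5.2]{akpz}.

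Section \ref{sec:ext} counts the extensions of a Hermitian matrix by rank. Section \ref{sec:perfect} recalls the sphere-packing bound and proves the theorem. Section \ref{sec:concl} explains where the Hermitian structure is needed.

\section{Ranks of extensions}\label{sec:ext}

Let $n\geq2$. For $X\in\mathrm{H}_n(q^2)$, let $X'\in\mathrm{H}_{n-1}(q^2)$ be obtained by deleting the last row and the last column. The set of \textbf{extensions} of $A\in\mathrm{H}_{n-1}(q^2)$ is
\[
E(A)=\{X\in\mathrm{H}_n(q^2)\colon X'=A\}
=\left\{\begin{pmatrix}A&v\\ v^*&a\end{pmatrix}\colon v\in\mathbb{F}_{q^2}^{\,n-1},\ a\in\mathbb{F}_q\right\},
\]
so that $|E(A)|=q^{2n-1}$.

\begin{lemma}\label{lem:ext}
Let $A\in\mathrm{H}_{n-1}(q^2)$ have rank $r$. Every matrix in $E(A)$ has rank $r$, $r+1$ or $r+2$. Exactly $q^{2r}$ of them have rank $r$, and exactly $q^{2r+1}$ have rank at most $r+1$.
\end{lemma}

\begin{proof}
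Suppose that $v$ is not in the column space of $A$. Then $v^*$ is not in the row space of $A^*=A$. The new column and the new row therefore each raise the rank by one, and the extension has rank $r+2$.

For each of the remaining $q^{2r}$ vectors $v$, choose $x$ with $v=Ax$. Then $v^*=x^*A$, and row and column operations reduce
\[
\begin{pmatrix}A&Ax\\ x^*A&a\end{pmatrix}
\quad\text{to}\quad
\begin{pmatrix}A&0\\ 0&a-x^*Ax\end{pmatrix}.
\]
The scalar $x^*Ax$ equals its conjugate, so it lies in $\mathbb{F}_q$. Hence one value of $a$ gives rank $r$, and the other $q-1$ values give rank $r+1$.
\end{proof}

\section{Perfect codes}\label{sec:perfect}

For $Y\in\mathrm{H}_n(q^2)$ and an integer $t\geq0$, put
\[B(Y,t)=\{X\in\mathrm{H}_n(q^2)\colon \rk(X-Y)\leq t\}.\]
These balls are translates of $B(0,t)$, so they have a common size $B_t$.

\begin{proposition}[Sphere-packing bound]\label{prop:sp}
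Let $\mathscr{C}\subseteq\mathrm{H}_n(q^2)$ be a code of minimum distance $d$, and let $t=\lfloor\frac{d-1}{2}\rfloor$. Then $|\mathscr{C}|\,B_t\leq q^{n^2}$, with equality if and only if the balls $B(Y,t)$, $Y\in\mathscr{C}$, partition $\mathrm{H}_n(q^2)$.
\end{proposition}

\begin{proof}
Since $d>2t$, the triangle inequality shows that these balls are pairwise disjoint. They lie in $\mathrm{H}_n(q^2)$, which has $q^{n^2}$ elements.
\end{proof}

\begin{definition}
A Hermitian rank-metric code is \textbf{perfect} if equality holds in Proposition~\ref{prop:sp}.
\end{definition}

\begin{theorem}\label{thm:main}
For every prime power $q$ and every $n\geq1$, the only perfect code in $\mathrm{H}_n(q^2)$, linear or not, is $\mathrm{H}_n(q^2)$ itself.
\end{theorem}

\begin{proof}
Let $\mathscr{C}$ be a perfect code of minimum distance $d$, and let $t=\lfloor\frac{d-1}{2}\rfloor$. If $t=0$, the balls are single points, so $\mathscr{C}=\mathrm{H}_n(q^2)$. Suppose that $t\geq1$, and note that $n\geq d\geq2t+1$. After a translation we may assume that $0\in\mathscr{C}$.

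Fix $A\in\mathrm{H}_{n-1}(q^2)$ of rank $t-1$, for instance a diagonal matrix of zeros and ones. For $Y\in\mathscr{C}$, the translation $X\mapsto X-Y$ shows that $|E(A)\cap B(Y,t)|$ is the number of matrices of rank at most $t$ in $E(A-Y')$. We read this number from Lemma \ref{lem:ext}.
\begin{itemize}
\item If $Y=0$, then $\rk(A-Y')=t-1$, so the number is $q^{2t-1}$.
\item If $Y\neq0$, then $\rk(Y')\geq\rk(Y)-2\geq2t-1$, and hence
\[\rk(A-Y')\geq(2t-1)-(t-1)=t.\]
The number is $q^{2t}$ if this rank equals $t$, and $0$ otherwise.
\end{itemize}
Every element of $E(A)$ lies in exactly one of the balls, so
\[q^{2n-1}=|E(A)|\equiv q^{2t-1}\pmod{q^{2t}}.\]
This is impossible, because $q^{2t}$ divides $q^{2n-1}$ and does not divide $q^{2t-1}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The obstruction to a non-trivial perfect Hermitian code is already visible among the extensions of one matrix. It arises because the new diagonal entry has $q$ possible values, while each dimension of the column space contributes a factor $q^2$. For symmetric matrices over $\mathbb{F}_q$ both factors are $q$. The two counts $q^{2t-1}$ and $q^{2t}$ in the proof of Theorem \ref{thm:main} then both become $q^t$, and the contradiction disappears. This is consistent with the perfect symmetric codes of odd order and minimum distance three in \cite{sym}.

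\end{document}
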